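# Converse results on the calmness of partially perturbed linear systems and the convergence of affine invariant central paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cánovas, Hall, López and Parra gave a point-based formula for the calmness modulus of a linear system with a locally polyhedral abstract constraint. They also used calmness to bound the distance from the central path of a linear program to its optimal set. We determine how far these results extend beyond polyhedra. First, for the Euclidean norm, their formula holds for all Slater systems over a closed convex set $C$ if and only if $C$ is locally polyhedral or has dimension at most two. Second, we minimize a linear function over a convex body $C$, with an optimal set $S$ that is not a singleton. We consider central paths that are affine invariant and continuous with respect to the feasible set, such as those of the universal and entropic barriers. The level set mapping is calm at some optimal point if and only if these paths converge on every convex body between $S$ and $C$. In particular, from dimension three on, no error bound weaker than a linear one guarantees their convergence. Finally, under calmness at every optimal point, the distance from the entropic path to its limit satisfies a Dini condition, and this condition is sharp.

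## 1 Introduction

We deal with the partially perturbed linear system
$$\{x\in C;\ a_t'x\le b_t,\ t\in I\},\tag{1}$$
where $C\subset\mathbb R^n$ is a nonempty closed convex set, $I$ is a nonempty finite set, the vectors $a_t\ne0_n$ are fixed, and the prime denotes transposition. Only $b=(b_t)_{t\in I}$ is perturbed, and $\mathcal F(b)$ stands for the solution set of (1).

Cánovas, Hall, López and Parra [6] computed the calmness modulus of $\mathcal F$ from the nominal data when $C$ is *locally polyhedral*, that is, when $\mathbb R_+(C-x)$ is closed for all $x\in C$. In [6, Remark 2(ii)] they suggested that directional limiting subdifferentials might remove this assumption. They also proved [6, Theorem 6] that the central path of a linear program is at distance at most $\kappa\mu$ from the optimal set for small values of the barrier parameter $\mu$, with $\kappa$ given by a calmness modulus. They compared this with the classical $O(\mu)$ bound on the distance to the limit of the path. Our aim is to find out exactly what remains of these statements when $C$ is not polyhedral.

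For finite convex functions, first-order formulas of the type in [6] are known to give one-sided estimates, which are exact under additional regularity conditions [12] (see also [9]). Examples of inexactness appear in [7, 12], and formulas for smooth convex systems involving second-order information appear in [5]. We prove a converse instead. *Every* set of dimension at least three that is not locally polyhedral supports a Slater system for which the formula of [6] fails (Theorems 2 and 3). The suggested directional version fails for the same systems.

Our main results concern the central path. Let $C$ be a convex body and $c\neq0_n$, and consider
$$(P)\qquad \min\ c'x\quad\text{s.t. } x\in C,$$
with optimal value $v$ and optimal set $S$. Its level set mapping
$$\mathcal L(b):=\{x\in C\mid c'x\le b\}\tag{2}$$
corresponds to a system (1) with a single perturbed inequality. An abstract constraint has no logarithmic barrier. The standard substitutes are the universal barrier [15] and the entropic barrier [3], which depend only on $C$ and are $n$-self-concordant [11, 8].

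Convergence of logarithmic central paths under strict complementarity goes back to McLinden [13]. Divergent paths were obtained by Gilbert, Gonzaga and Karas [10] with specially designed convex functions, and by Bolte and Pauwels [2] with a specially designed Legendre barrier on a square. These examples do not cover barriers that are dictated by the feasible set. To our knowledge, no divergent universal or entropic central path has been exhibited before.

We treat at once all central paths $x(\mu)$ that are affine invariant and continuous with respect to the feasible set (Definition 1), and prove the following.

- If $\mathcal L$ is calm at some optimal point, then $x(\mu)$ converges and $d(x(\mu),S)=O(\mu)$, with a constant controlled by the calmness modulus (Theorem 4).
- Otherwise, if $S$ is not a singleton, an arbitrarily small shrinking of $C$ that preserves $S$ makes all these paths diverge simultaneously (Theorem 5). This yields a characterization of calmness. It also shows that even the bound $d(x,S)\le\varphi(c'x-v)$, with $\varphi(t)=t\log(1/t)$ for small $t$, is compatible with divergence in $\mathbb R^3$.
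- The $O(\mu)$ bound on the distance to the limit $x^0$ does not survive. For the entropic path, calmness at all optimal points gives $\int_0^1\|x(\mu)-x^0\|\,d\mu/\mu<\infty$, and every nondecreasing function with this integrability property occurs as a lower bound (Theorem 6).

The rescaling arguments of Section 4 are in the spirit of Benzécri's work on convex domains [1]. Definition 1 is modelled on the notion of an affine invariant point, due to Grünbaum and studied in [14].

The paper is organized as follows. Section 2 collects notation and known results. Section 3 establishes the necessity of local polyhedrality. Section 4 is devoted to the central path and does not depend on Section 3. Section 5 contains some conclusions.

## 2 Notation and preliminaries

Unless otherwise stated, $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. The associated distances are $d$ and $d_*$. The space $\mathbb R^I$ carries the supremum norm.

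### 2.1 Tools of convex analysis

We use conv, cone, span, int, ri, cl and bd with their usual meanings. A convex body is a compact convex set with nonempty interior. The support and indicator functions of $C$ are $\sigma_C$ and $I_C$. Its normal cone at $x\in C$ is $N_C(x)$, and its tangent cone is $T_C(x)=\operatorname{cl}\mathbb R_+(C-x)$. By convexity,
$$\operatorname{int}T_C(x)\subset\mathbb R_+(C-x).\tag{3}$$

Suppose that $x^r\to\bar x$ in $C\setminus\{\bar x\}$, that $(x^r-\bar x)/\|x^r-\bar x\|\to h$, and that $N_C(x^r)\ni\nu^r\to\nu$. Then
$$\nu\in N_C(\bar x)\cap\{h\}^\perp .\tag{4}$$
Indeed, $N_C$ has a closed graph, so $\nu\in N_C(\bar x)$ and $\nu'h\le0$. The reverse inequality follows from $(\nu^r)'(x^r-\bar x)\ge0$.

If $\operatorname{int}C\ne\emptyset$, the boundary points of $C$ with more than one unit normal form a set of zero $(n-1)$-dimensional Hausdorff measure [17, Section 2.2].

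Limits of sets are taken in the Painlevé–Kuratowski sense. This convergence is metrizable on nonempty closed sets, and it agrees with Hausdorff convergence on uniformly bounded ones [16, Chapter 4]. If closed convex sets $C_r$ converge to $C$, then each compact subset of $\operatorname{int}C$ lies in $C_r$ for large $r$. If in addition $\operatorname{dom}\sigma_C$ has nonempty interior, then $\sigma_{C_r}\to\sigma_C$ pointwise outside the boundary of $\operatorname{dom}\sigma_C$ [16, Corollary 11.35 and Theorem 7.17].

### 2.2 Calmness and the point-based formula

Fix $\bar b\in\mathbb R^I$ and put
$$s(x):=\max_{t\in I}(a_t'x-\bar b_t)+I_C(x).$$
The mapping $\mathcal F$ is calm at $(\bar b,\bar x)\in\operatorname{gph}\mathcal F$ if and only if, for some $\kappa\ge0$,
$$d(x,\mathcal F(\bar b))\le\kappa[s(x)]_+\quad\text{for all }x\in C\text{ near }\bar x.\tag{5}$$
The infimum of such $\kappa$ is the calmness modulus $\operatorname{clm}\mathcal F(\bar b,\bar x)$. We speak of a *Slater system* if $s(\hat x)<0$ for some $\hat x$.

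Assume that $s(\bar x)=0$, and let $I(\bar x)$ be the set of active indices. For $h\in\mathbb R^n$ define
$$m(h):=\max_{t\in I(\bar x)}a_t'h,\qquad I(\bar x;h):=\{t\in I(\bar x)\mid a_t'h=m(h)\}.$$
For $x\in C$ near $\bar x$ we have $s(x)=m(x-\bar x)$ and
$$\partial s(x)=\operatorname{conv}\{a_t,\ t\in I(\bar x;x-\bar x)\}+N_C(x).\tag{6}$$
Set $D(\bar x):=\{h\in T_C(\bar x)\mid m(h)>0\}$ and
$$E(h):=\operatorname{conv}\{a_t,\ t\in I(\bar x;h)\}+\big(N_C(\bar x)\cap\{h\}^\perp\big),\qquad
\widehat\kappa:=\Big(\inf_{h\in D(\bar x)}d_*(0_n,E(h))\Big)^{-1},$$
with the conventions $\inf\emptyset=+\infty$, $1/\infty=0$ and $1/0=+\infty$.

**Theorem 1** ([6, Proposition 1 and Corollary 1]). *Let $s(\bar x)=0$.*

*(i) $\operatorname{clm}\mathcal F(\bar b,\bar x)=\big(\liminf_{x\to\bar x,\ s(x)>0}d_*(0_n,\partial s(x))\big)^{-1}$.*

*(ii) If $C$ is locally polyhedral, then $\operatorname{clm}\mathcal F(\bar b,\bar x)=\widehat\kappa$.*

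## 3 Necessity of local polyhedrality of the abstract constraint

In this section the norm is Euclidean. Without a Slater point the formula in Theorem 1(ii) may fail simply because $\mathcal F$ is not calm, as happens for a disc and a tangent half-plane. We therefore restrict ourselves to Slater systems, which are always calm.

We start with two lemmas, in which $s(\bar x)=0$. The last assertion of the first is a counterpart of [12, Theorem 3.1].

**Lemma 1.** *Let $Z:=\{y\in T_C(\bar x)\mid m(y)\le0\}$ and $\kappa\ge0$. If $d(h,Z)\le\kappa\,m(h)$ for all $h\in D(\bar x)$, then $\widehat\kappa\le\kappa$. In particular, $\widehat\kappa\le\operatorname{clm}\mathcal F(\bar b,\bar x)$.*

**Proof.** Take $h\in D(\bar x)$ and $u\in E(h)$. Then $u'h=m(h)$, and $u'y\le0$ for $y\in Z$. Hence
$$m(h)\le\|u\|\,d(h,Z)\le\kappa\|u\|\,m(h),$$
which proves the first assertion.

Now let $\kappa$ satisfy (5). Since $\mathcal F(\bar b)-\bar x\subset Z$, homogeneity gives $d(h,Z)\le\kappa[m(h)]_+$ on $\mathbb R_+(C-\bar x)$. By continuity this holds on $T_C(\bar x)$. ∎

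**Lemma 2.** *Let $x^r\to\bar x$ with $x^r\ne\bar x$, let $h^r:=(x^r-\bar x)/\|x^r-\bar x\|\to h$, and let $\partial s(x^r)\ni u^r\to u$. Along a subsequence, $I(\bar x;h^r)$ is a constant set $J\subset I(\bar x;h)$, and*
$$u=\alpha+\nu,\qquad\alpha\in\operatorname{conv}\{a_t,\ t\in J\},\quad\nu\in N_C(\bar x)\cap\{h\}^\perp .$$
*In particular, $u\in E(h)$.*

**Proof.** As $I$ is finite, we may assume that $I(\bar x;h^r)=J$ for all $r$. Then $J\subset I(\bar x;h)$ by continuity. Write $u^r=\alpha^r+\nu^r$ according to (6). The $\alpha^r$ are bounded, so both terms converge along a subsequence, and (4) applies. ∎

The next theorem is the main result of this section.

**Theorem 2.** *Let $\dim C\ge3$, and let $\bar x\in C$ be such that $\mathbb R_+(C-\bar x)$ is not closed. Then there is a Slater system with $s(\bar x)=0$ and*
$$\widehat\kappa<\operatorname{clm}\mathcal F(\bar b,\bar x).$$
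*If, in addition, $T_C(\bar x)$ is a half-space of $\operatorname{span}(C-\bar x)$, the modulus can be made arbitrarily large while $\widehat\kappa\le2$.*

**Proof.** We may assume that $\bar x=0_n$. The modulus and the hypothesis of Lemma 1 involve only points of $\operatorname{span}C$, so we may also assume that $\operatorname{int}C\ne\emptyset$ and $n\ge3$. Write $T=T_C(0_n)$. Fix a unit vector $\bar h\in T\setminus\mathbb R_+C$, and let $\Pi$ be the orthogonal projection onto $\{\bar h\}^\perp$.

*Step 1: boundary points near the ray of $\bar h$.* Let $w\in\operatorname{int}T$ with $\|\Pi w\|=1$. By (3), $\bar h+\varepsilon w\in\mathbb R_+C$ for every $\varepsilon>0$. Hence, for large $r\in\mathbb N$, the number
$$\lambda_r:=\min\{\lambda\ge0\mid r^{-1}\bar h+\lambda w\in C\}$$
is well defined, and $r\lambda_r\to0$. It is positive because $\bar h\notin\mathbb R_+C$. Thus $x^r:=r^{-1}\bar h+\lambda_rw$ belongs to $\operatorname{bd}C$.

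Let $\Sigma$ be the set of boundary points with more than one unit normal. Each cone $\mathbb R_+(\Sigma-r^{-1}\bar h)$ has Lebesgue measure zero. We only consider vectors $w$ outside the union of these countably many cones. Then $C$ has a unique unit normal $\nu^r$ at $x^r$.

By (4), any cluster point $\nu$ of $\{\nu^r\}$ lies in $N_C(0_n)\cap\{\bar h\}^\perp$. Since $w\in\operatorname{int}T$,
$$\theta:=-\nu'w=-\nu'\Pi w\in\,]0,1].$$

*Step 2: we can achieve $\theta<1$.* Since $n\ge3$, there are two vectors $w,\tilde w$ as in Step 1 with $\Pi w$ and $\Pi\tilde w$ linearly independent. Mark with a tilde the objects associated with $\tilde w$. Passing to a subsequence, and exchanging the two vectors if necessary, we may assume that $\tilde\lambda_r\le\lambda_r$ and $\nu^r\to\nu$.

From $(\nu^r)'(\tilde x^r-x^r)\le0$ we get $-(\nu^r)'w\le|(\nu^r)'\tilde w|$. Hence $\theta\le|\nu'\Pi\tilde w|$. If $\theta=1$, then $\nu=-\Pi w$, and so $|\nu'\Pi\tilde w|<1$, a contradiction.

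If $T$ is a half-space, then $\nu$ is its unit normal, whatever $w$ is. Taking $w$ near a unit vector orthogonal to both $\bar h$ and $\nu$ makes $\theta$ arbitrarily small.

*Step 3: the system.* Put $\beta:=\sqrt{1-\theta^2}$ and $a_0:=-(\nu+\theta\,\Pi w)/\beta$. Then
$$\|a_0\|=1,\qquad a_0'\bar h=a_0'w=0,\qquad a_0'\nu=-\beta,\qquad\|a_0+\beta\nu\|=\theta.\tag{7}$$
Let $B$ be the cube $[-1,1]^n$ in an orthonormal basis containing $a_0$. Choose $\rho>0$ with $w+\rho B\subset T$, and set
$$K:=\operatorname{cone}\big(\{\bar h\}\cup(w+\rho B)\big)\subset T.$$
This polyhedral cone is mapped into itself by the orthogonal projection onto $\{a_0\}^\perp$.

Write $K=\{x\mid a_t'x\le0,\ t=1,\dots,\ell\}$ with $a_t\ne0_n$, and fix $\varepsilon>0$. By Hoffman's error bound, after multiplying $a_1,\dots,a_\ell$ by a large constant we have
$$d(x,K)\le\varepsilon\max_{1\le t\le\ell}[a_t'x]_+\quad\text{for all }x\in\mathbb R^n.$$
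Consider (1) with $I=\{0,1,\dots,\ell\}$ and $\bar b=0$. The vector $w-\frac\rho2a_0$ lies in $\operatorname{int}K$. By (3) and (7), a small positive multiple of it is a Slater point.

*Step 4: $\widehat\kappa\le1+2\varepsilon$.* Let $h\in D(0_n)$, and take $y\in K$ with $\|h-y\|\le\varepsilon m(h)$. Then $a_0'y\le(1+\varepsilon)m(h)$. The point $y-[a_0'y]_+a_0$ lies in $K$ and satisfies the inequality with index $0$, so it belongs to $Z$. Hence $d(h,Z)\le(1+2\varepsilon)m(h)$, and Lemma 1 applies.

*Step 5: the modulus is at least $1/\theta$.* We have $x^r\in\operatorname{int}K$ and $a_0'x^r=0$. As $\beta<1$, the vectors $\nu^r$ and $a_0$ are not parallel for large $r$. Fix such an $r$ and choose $g\perp\nu^r$ with $a_0'g>0$.

Since $\nu^r$ is the only unit normal at $x^r$, we have $g\in T_C(x^r)$. Moreover, $x^r+\tau g\notin\operatorname{int}C$ for all $\tau$. Therefore the projection $y_\tau$ of $x^r+\tau g$ onto $C$ is a boundary point, and $y_\tau=x^r+\tau g+o(\tau)$ as $\tau\downarrow0$. For small $\tau>0$ it follows that
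$$a_t'y_\tau<0<a_0'y_\tau,\qquad t=1,\dots,\ell.$$
So $s(y_\tau)>0$ and $\partial s(y_\tau)=a_0+N_C(y_\tau)$.

The unit normals at $y_\tau$ tend to $\nu^r$ as $\tau\downarrow0$. Letting then $r\to\infty$, we obtain $a_0+\beta\nu$ as a limit of subgradients at points tending to $0_n$ where $s>0$. Theorem 1(i) and (7) give $\operatorname{clm}\mathcal F(\bar b,0_n)\ge1/\theta$.

Both assertions follow by taking $\varepsilon$ small. ∎

**Theorem 3.** *For the Euclidean norm, the following are equivalent:*

*(i) $\operatorname{clm}\mathcal F(\bar b,\bar x)=\widehat\kappa$ for every Slater system over $C$ and every $\bar x$ with $s(\bar x)=0$;*

*(ii) $C$ is locally polyhedral or $\dim C\le2$.*

**Proof.** By Theorems 1 and 2, it remains to prove (i) when $\dim C\le2$. Let $\bar x=0_n$. In view of Lemma 1 and Theorem 1(i), it suffices to show the following: in the situation of Lemma 2, if $s(x^r)>0$ for all $r$, then $u\in E(g)$ for some $g\in D(0_n)$.

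We have $h^r\in D(0_n)$ for large $r$. If $\nu$ is orthogonal to $\operatorname{span}C$, then $u\in E(h^r)$ and we are done.

Otherwise, choose a Slater point $\hat x\in\operatorname{ri}C$. Then $\nu'\hat x<0=\nu'h$, so $h$ and $\hat x$ form a basis of $\operatorname{span}C$. Write $h^r=\gamma_rh+\delta_r\hat x$. Here $\gamma_r\to1$, and $\nu'h^r\le0$ gives $\delta_r\ge0$. For large $r$,
$$0<m(h^r)\le\gamma_rm(h)+\delta_rm(\hat x)\le\gamma_rm(h).$$
Thus $h\in D(0_n)$, and $u\in E(h)$ by Lemma 2. ∎

**Remark 1.** The directional limiting subdifferential of $s$ at $\bar x$ in a direction $h\neq 0_n$ consists of limits of subgradients at points approaching $\bar x$ in that direction. By Lemma 2 it is contained in $E(h)$. Hence the union over $h\in D(\bar x)$ proposed in [6, Remark 2(ii)] produces a value no larger than $\widehat\kappa$, and it underestimates the modulus for all the systems of Theorem 2. The error can be an arbitrarily large factor already for a Euclidean ball in $\mathbb R^3$.

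## 4 Calmness and the convergence of the central path

### 4.1 Centering rules

We call a pair $(C,c)$ *admissible* if $C\subset\mathbb R^n$ is closed and convex with nonempty interior, $c\ne0_n$, and all the sets $\{x\in C\mid c'x\le b\}$ are bounded. Unbounded sets $C$ will appear only as limits of rescaled bodies.

**Definition 1.** A *centering rule* assigns to each admissible pair a point $\zeta(C,c)\in\operatorname{int}C$ in such a way that:

(A) $\zeta(LC+q,c)=L\,\zeta(C,L'c)+q$ for every invertible matrix $L$ and every $q\in\mathbb R^n$, whenever $(C,L'c)$ is admissible;

(B) $\zeta(C_r,c)\to\zeta(C,c)$ whenever $C_r\to C$ and all these pairs are admissible.

The corresponding *central path* of $(P)$ is $x(\mu):=\zeta(C,c/\mu)$, $\mu>0$.

No self-concordance is required. Our two main examples are
$$\zeta_{\rm e}(C,c):=\frac{\int_Cx\,e^{-c'x}dx}{\int_Ce^{-c'x}dx},\qquad
\zeta_{\rm u}(C,c):=\operatorname*{argmin}_x\{c'x+\Phi_C(x)\},$$
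where
$$\Phi_C(x):=\log\int_{\mathbb R^n}e^{\,y'x-\sigma_C(y)}dy.$$
The entropic barrier is the conjugate of $y\mapsto\log\int_Ce^{y'x}dx$, so $\zeta_{\rm e}$ gives its central path. On $\operatorname{int}C$, the function $\Phi_C(x)$ equals $\log n!$ plus the logarithm of the volume of the polar of $C-x$. So $\zeta_{\rm u}$ gives the central path of the universal barrier.

**Proposition 1.** *(i) $\zeta_{\rm e}$ and $\zeta_{\rm u}$ are centering rules.*

*(ii) Let $\mathbb R^n=U\oplus W$ with $c\perp U$. Let $G$ be a convex body of $U$ and $K$ a closed convex cone of $W$, with $(G+K,c)$ admissible. Then the $U$-component of $\zeta_{\rm e}(G+K,c)$ is the centroid of $G$, and that of $\zeta_{\rm u}(G+K,c)$ is the Santaló point of $G$ (the minimizer of $\Phi_G$ in $U$). For both rules, $c'\zeta(G+K,c)=\dim W$.*

**Proof.** (i) Let $C_r\to C$ with all pairs admissible, and fix $\hat x\in\operatorname{int}C$. Choose $R$ such that $c'(x-\hat x)\ge2$ for all $x\in C$ with $\|x-\hat x\|=R$. For large $r$ we have $\hat x\in C_r$, and the same inequality holds on $C_r$ with $1$ in place of $2$. By convexity,
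$$c'(x-\hat x)\ge\|x-\hat x\|/R\quad\text{for all }x\in C\cup C_r\text{ with }\|x-\hat x\|\ge R.\tag{8}$$
Hence $\zeta_{\rm e}(C,c)$ is well defined. It is interior to $C$, being the mean of a positive density on $C$. The characteristic functions of the $C_r$ converge to that of $C$ outside $\operatorname{bd}C$. So (8) and dominated convergence give (B) for $\zeta_{\rm e}$.

By (8), $\sigma_C$ is bounded on a ball centered at $-c$. Restricting the integral defining $\Phi_C$ to this ball shows that $c'x+\Phi_C(x)\to+\infty$ as $\|x\|\to\infty$. The function $\Phi_C$ is lower semicontinuous by Fatou's lemma. It is finite on $\operatorname{int}C$, and strictly convex there by Hölder's inequality. It equals $+\infty$ elsewhere, since for $x\notin\operatorname{int}C$ the convex set $\{y\mid\sigma_C(y)-y'x\le1\}$ is unbounded and has nonempty interior. Thus $\zeta_{\rm u}(C,c)$ is well defined and interior to $C$.

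For $x\in\operatorname{int}C$ there is $\rho>0$ such that $y'x-\sigma_{C_r}(y)\le-\rho\|y\|_*$ for all $y$ and all large $r$. Dominated convergence yields $\Phi_{C_r}\to\Phi_C$ on $\operatorname{int}C$. By convexity this convergence is locally uniform, and the minimizers converge. This is (B) for $\zeta_{\rm u}$.

Property (A) follows for both rules by a change of variables.

(ii) In coordinates adapted to $U\oplus W$, the integrals defining both rules factor. This gives the $U$-components. Put $j=\dim W$. For $t>0$,
$$\int_Ke^{-tc'w}dw=t^{-j}\int_Ke^{-c'w}dw,\qquad\Phi_K(tw)=\Phi_K(w)-j\log t.$$
Differentiating the first identity at $t=1$ proves the last assertion for $\zeta_{\rm e}$. The second identity, together with optimality along the ray through the minimizer, proves it for $\zeta_{\rm u}$. ∎

### 4.2 The calm case

From now on $C$ is a convex body, and $v$, $S$ and $\mathcal L$ refer to $(P)$. Put $V:=\operatorname{span}(S-S)$ and $k:=\dim V$. For $x\in\operatorname{ri}S$, the convex cone $\mathbb R_+(C-x)$ contains $V$, and therefore it does not depend on $x\in\operatorname{ri}S$. We denote its closure by $T$.

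The next lemma is a local form of the tangent cone description of weak sharp minima due to Burke and Ferris [4].

**Lemma 3.** *The following are equivalent:*

*(i) $\mathcal L$ is calm at $(v,x)$ for some $x\in S$;*

*(ii) $\mathcal L$ is calm at $(v,x)$ for all $x\in\operatorname{ri}S$;*

*(iii) $T\cap\{c\}^\perp=V$.*

*In this case, for $x\in\operatorname{ri}S$, the modulus $\operatorname{clm}\mathcal L(v,x)$ is the least $\kappa$ such that*
$$d(w,V)\le\kappa\,c'w\quad\text{for all }w\in T.\tag{9}$$

**Proof.** If $x\in\operatorname{ri}S$, then $d(y,S)=d(y-x,V)$ for $y$ near $x$. By homogeneity and continuity, (5) holds at $x$ if and only if (9) holds. If (5) holds at some point of $S$, it also holds at nearby points of $\operatorname{ri}S$. Hence (i) and (ii) are both equivalent to the existence of $\kappa$ in (9), which implies (iii).

Conversely, let $W$ be a complement of $V$ and put $K:=T\cap W$, so that $T=V+K$. Under (iii), $c'w>0$ on $K\setminus\{0_n\}$. Compactness gives $\kappa$ with $\|w\|\le\kappa\,c'w$ on $K$, and (9) follows. ∎

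We say that $(P)$ is *calm* when these conditions hold. The following theorem is the counterpart of [6, Theorem 6] for an abstract constraint.

**Theorem 4.** *Let $(P)$ be calm. For every centering rule, $x(\mu)$ converges as $\mu\downarrow0$ to a point $x^0\in\operatorname{ri}S$, the limit $\gamma:=\lim_{\mu\downarrow0}(c'x(\mu)-v)/\mu$ exists and is finite, and*
$$0<\lim_{\mu\downarrow0}\frac{d(x(\mu),S)}{\mu}\le\gamma\operatorname{clm}\mathcal L(v,x^0).$$
*For the entropic and universal barriers, $\gamma=n-k$, and $x^0$ is respectively the centroid and the Santaló point of $S$.*

**Proof.** By (A) we may assume that $0_n\in\operatorname{ri}S$. Take $W$ and $K$ as in the proof of Lemma 3, and define $L_\mu(p+w):=p+w/\mu$ for $p\in V$ and $w\in W$. Since $L_\mu'c=c/\mu$, property (A) gives
$$L_\mu x(\mu)=\zeta(L_\mu C,c).$$

We claim that $L_\mu C\to S+K$ as $\mu\downarrow0$. Suppose that $p^r+w^r\in C$, $\mu_r\downarrow0$ and $p^r+w^r/\mu_r\to p+w$. Then $w^r\to0_n$, so $p\in C\cap V=S$. Also $w^r\in K$, so $w\in K$. Conversely, let $p\in\operatorname{ri}S$ and $w\in W\cap\mathbb R_+(C-p)$. Then $p+\mu w\in C$ for small $\mu$, that is, $p+w\in L_\mu C$. Such points are dense in $S+K$, which proves the claim.

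By Lemma 3(iii), the pair $(S+K,c)$ is admissible. Write $\zeta(S+K,c)=x^0+w^0$, where $x^0\in\operatorname{ri}S$ and $0_n\ne w^0\in K$. By (B), the $V$-component of $x(\mu)$ tends to $x^0$, and its $W$-component is $\mu w^0+o(\mu)$. Hence $\gamma=c'w^0$ and $d(x(\mu),S)/\mu\to d(w^0,V)>0$. It remains to apply (9) and Proposition 1(ii). ∎

### 4.3 The non-calm case

Let $\mathcal B$ be the family of convex bodies $\widetilde C$ with $S\subset\widetilde C\subset C$, endowed with the Hausdorff metric. It is an open subset of a compact metric space, and hence a Baire space. Replacing $C$ by $\widetilde C\in\mathcal B$ preserves $v$, $S$ and every error bound satisfied by $(P)$.

The idea of the next proof is as follows. When calmness fails, we can attach to a body of $\mathcal B$ a very small spike, almost parallel to the level hyperplanes, at any point of $\operatorname{ri}S$. At a suitable scale the new body looks like the product of a cone and a pyramid over $S$. Affine invariance then forces the central point to move with the apex of this pyramid.

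**Theorem 5.** *Assume that $(P)$ is not calm. There is a dense subset $\mathcal B_0$ of $\mathcal B$ such that, for every $\widetilde C\in\mathcal B_0$ and every centering rule, the set of cluster points as $\mu\downarrow0$ of the central path on $\widetilde C$ contains a translate of $\theta S$ for some $\theta>0$. Moreover:*

*(i) if $S$ is a segment, this translate can be taken to be the middle third of $S$;*

*(ii) for the entropic and universal barriers, the conclusion holds on a residual subset of $\mathcal B$.*

**Proof.** Assume that $0_n\in\operatorname{ri}S$. By Lemma 3 we can fix $u\in T\setminus V$ with $c'u=0$.

Let $C^*\in\mathcal B$ and $\delta>0$. Choose a finite set $F_0\subset\operatorname{int}C^*$ whose convex hull is a convex body within distance $\delta$ of $C^*$. Then $c'f>0$ for all $f\in F_0$. Fix $f_0\in F_0$ and a subspace $W\ni f_0$ such that
$$\mathbb R^n=V\oplus\mathbb Ru\oplus W.$$
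We write $x=p+\xi u+\eta$ accordingly, and note that $c'x=c'\eta$. The cone $K:=\operatorname{cone}\{\eta(f),\ f\in F_0\}$ has nonempty interior in $W$, and $c'\eta>0$ on $K\setminus\{0_n\}$. Therefore the sets
$$Q(q):=\operatorname{conv}(S\cup\{q+u\})+K,\qquad q\in S,$$
form admissible pairs with $c$.

*Step 1: one spike.* Let $q\in\operatorname{ri}S$. Let $F$ be a finite set with $F_0\subset F\subset C$ and $\eta(F)\subset K\setminus\{0_n\}$. For $\varepsilon>0$ we have $u+\varepsilon^2f_0\in\operatorname{int}T$. By (3), there is $\tau=\tau(\varepsilon)\in\,]0,\varepsilon]$ such that
$$y_\varepsilon:=q+\tau(u+\varepsilon^2f_0)\in C.$$
Observe that $\eta(y_\varepsilon)\in K\setminus\{0_n\}$, and that $y_\varepsilon\to q$ as $\varepsilon\downarrow0$. Put $\mu:=\tau\varepsilon$ and
$$L_\varepsilon(p+\xi u+\eta):=p+\frac{\xi}{\tau}\,u+\frac{\eta}{\mu},$$
so that $L_\varepsilon'c=c/\mu$. We claim that
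$$L_\varepsilon\operatorname{conv}(S\cup F\cup\{y_\varepsilon\})\to Q(q)\quad\text{as }\varepsilon\downarrow0.\tag{10}$$

Indeed, the set on the left consists of the points
$$\lambda_0p+\lambda_1(q+u+\varepsilon f_0)+\sum_{f\in F}t_f\,\mu L_\varepsilon f,\tag{11}$$
where $p\in S$, all the coefficients are nonnegative, and $\lambda_0+\lambda_1+\mu\sum_ft_f=1$. Moreover,
$$\mu L_\varepsilon f=\mu\,p(f)+\varepsilon\,\xi(f)u+\eta(f)\to\eta(f).$$
The objective value at the point (11) is at least $\sum_ft_f\,c'f$. Hence the $t_f$ stay bounded along any convergent sequence of such points with $\varepsilon\downarrow0$, and the limit belongs to $Q(q)$. Conversely, every point of $Q(q)$ is obtained as a limit by keeping $p$, the $t_f$ and the proportion between $\lambda_0$ and $\lambda_1$ fixed. This proves (10).

*Step 2: infinitely many spikes.* Let $\Delta$ be a metric for set convergence, and take a sequence $\{q_r\}\subset\operatorname{ri}S$ all of whose tails are dense in $S$.

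For $r=1,2,\dots$, apply Step 1 to $F_{r-1}$ and $q_r$ with some $\varepsilon_r<1/r$. Denote the resulting objects by $y_r,\tau_r,\mu_r,L_r$, and put
$$F_r:=F_{r-1}\cup\{y_r\},\qquad C_r:=\operatorname{conv}(S\cup F_r).$$
We choose $\varepsilon_r$ so small that $\|y_r-q_r\|\le\delta$ and
$$\Delta(L_jC_r,Q(q_j))<1/j\quad\text{for }j=1,\dots,r.$$
For $j=r$ this is possible by (10). For $j<r$ it is possible by induction, because $L_j$ is already fixed and $C_r\to C_{r-1}$ as $\varepsilon_r\downarrow0$.

The body $\widetilde C:=\operatorname{cl}\bigcup_rC_r$ belongs to $\mathcal B$, lies within distance $\delta$ of $C^*$, and satisfies
$$\Delta(L_j\widetilde C,Q(q_j))\le1/j\quad\text{for all }j.\tag{12}$$
Its construction does not involve any centering rule. We let $\mathcal B_0$ be the set of all bodies obtained in this way.

*Step 3: the cluster points.* Take any centering rule, and let $x(\mu)$ be its central path on $\widetilde C$. Write
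$$\zeta(Q(0_n),c)=p^0+\theta u+\eta^0.$$
This point is interior to $Q(0_n)$, so $\theta>0$. For $q\in S$, the shear $x\mapsto x+\xi(x)q$ maps $Q(0_n)$ onto $Q(q)$ and preserves the objective. By (A),
$$\zeta(Q(q),c)=(p^0+\theta q)+\theta u+\eta^0.$$

Choose a subsequence with $q_j\to q$. By (12), $L_j\widetilde C\to Q(q)$ along it. Properties (A) and (B) then give
$$L_jx(\mu_j)=\zeta(L_j\widetilde C,c)\to\zeta(Q(q),c).$$
Since $\tau_j\to0$ and $\mu_j\to0$, it follows that $x(\mu_j)\to p^0+\theta q$. Thus every point of $p^0+\theta S$ is a cluster point of the path.

(i) If $S$ is a segment, then $\operatorname{conv}(S\cup\{q+u\})$ is a triangle. The affine maps permuting its vertices, extended by the identity on $W$, preserve $Q(q)$ and the objective. By (A), $p^0+\theta q+\theta u$ is the centroid of the triangle. Hence $p^0+\theta q$ is the average of $q$ and the two endpoints of $S$. These averages fill the middle third of $S$.

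(ii) For these two rules, Proposition 1(ii) shows that $p^0$ and $\theta$ depend only on $S$ and $u$, and not on $C^*$, $\delta$, $F_0$ or $W$. For $q\in S$ and $j\in\mathbb N$, consider the set of bodies in $\mathcal B$ whose path satisfies $\|x(\mu)-p^0-\theta q\|<1/j$ for some $\mu<1/j$. This set is open by (B), and it contains $\mathcal B_0$. It suffices to intersect these sets over all $j$ and all $q$ in a countable dense subset of $S$. ∎

**Corollary 1.** *Assume that $S$ is not a singleton. The following are equivalent:*

*(i) $\mathcal L$ is calm at $(v,x)$ for some $x\in S$;*

*(ii) for every centering rule, the central path converges on every $\widetilde C\in\mathcal B$;*

*(iii) for some centering rule, the central path converges on every $\widetilde C\in\mathcal B$ sufficiently close to $C$.*

**Proof.** Calmness is inherited by the members of $\mathcal B$, so Theorem 4 gives (i)⇒(ii). The implication (ii)⇒(iii) is trivial, and (iii)⇒(i) follows from Theorem 5. ∎

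**Corollary 2.** *Let $n\ge3$ and fix a centering rule. Let $\varphi:\mathbb R_+\to\mathbb R_+$ be continuous, concave and nondecreasing, with $\varphi(0)=0$. The central path converges for all problems $(P)$ satisfying*
$$d(x,S)\le\varphi(c'x-v)\quad\text{for all }x\in C\tag{13}$$
*if and only if $\sup_{t>0}\varphi(t)/t<\infty$.*

**Proof.** If the supremum is finite, then (13) implies calmness and Theorem 4 applies. Otherwise, concavity gives $\varphi(t)/t\to\infty$ as $t\downarrow0$. Let $e_1,\dots,e_n$ be the canonical basis, and choose $t_0>0$ with $t\sum_{i\ge3}\|e_i\|\le\varphi(t)/2$ on $[0,t_0]$. Take $c=e_n$ and
$$C=\Big\{x\ \Big|\ 0\le x_1\le1,\quad 0\le x_2\le\frac{\varphi(x_n)}{2\|e_2\|},\quad 0\le x_i\le x_n\le t_0\ \ (i=3,\dots,n)\Big\}.$$
Then $S=[0,1]e_1$ and (13) holds. Since $\varphi(t)/t\to\infty$, we have $e_2\in T$, so $(P)$ is not calm. Every body of $\mathcal B_0$ satisfies (13), and its central path clusters at all points of $[\frac13,\frac23]e_1$. ∎

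**Remark 2.** (i) For the two barriers, self-concordance gives $c'x(\mu)-v\le n\mu$, so their paths converge when $S$ is a singleton. If $n=2$ and $S$ is not a singleton, then $V=\{c\}^\perp$ and $(P)$ is calm. Hence three is the least dimension in which these paths can diverge.

(ii) The family $\mathcal B$ cannot be replaced by $C$ alone in Corollary 1. For example, minimize $x_3$ over the cylinder $\{0\le x_1\le1,\ x_2^2+x_3^2\le1\}$. This problem is not calm, but both paths converge, by (i) and symmetry.

(iii) Theorem 4 does not extend to arbitrary barriers, since the divergent example in [2] is a linear program and hence is calm.

### 4.4 The distance to the limit point

Theorem 4 gives a linear rate for the distance to $S$. We now show how much slower the convergence to $x^0$ can be, even under calmness at every optimal point.

**Theorem 6.** *Let $x(\mu)$ be the entropic central path.*

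*(i) If $\mathcal L$ is calm at $(v,x)$ for every $x\in S$, then*
$$\int_0^1\|x(\mu)-x^0\|\,\frac{d\mu}{\mu}<\infty.$$

*(ii) Let $\omega:\,]0,1]\to\,]0,\infty[$ be nondecreasing, with $\int_0^1\omega(\mu)\,d\mu/\mu<\infty$. There is a problem $(P)$ in $(\mathbb R^3,\|\cdot\|_\infty)$ such that $d(x,S)=c'x-v$ on $C$ and*
$$\|x(\mu)-x^0\|_\infty\ge\omega(\mu)\quad\text{for all sufficiently small }\mu>0.$$

**Proof.** (i) The case $k=0$ follows from Theorem 4, so let $k\ge1$. Place the origin at $x^0$, the centroid of $S$, and take $W$ and $K$ as in the proof of Lemma 3. By compactness there is $\kappa$ such that $d(x,S)\le\kappa\,c'x$ on the whole of $C$. For $p\in V$ put
$$C(p):=\{w\in W\mid p+w\in C\}\subset K,\qquad\psi_p(\mu):=\int_{C(p)/\mu}e^{-c'w}dw.$$
All these functions are bounded by $M:=\int_Ke^{-c'w}dw<\infty$. We write $\psi_0$ for $\psi_{0_n}$.

The $W$-component of $x(\mu)$ is $O(\mu)$ by the proof of Theorem 4. Its $V$-component is
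$$\frac{\int_Vp\,\psi_p(\mu)\,dp}{\int_V\psi_p(\mu)\,dp}.\tag{14}$$
For $p\in S$ the convex set $C(p)$ contains $0_n$, so $\psi_p$ is nonincreasing. For $p\in\operatorname{ri}S$ it has nonempty interior in $W$, because it generates a cone dense in $K$. Thus, for $\mu\le1$, the denominator of (14) is at least $\int_S\psi_p(1)\,dp>0$.

We first estimate the contribution of $V\setminus S$ to the numerator. If $p+\mu w\in C$, then $p$ lies in a fixed bounded set and $d(p,S)\le\mu(\|w\|+\kappa\,c'w)$. Hence, for given $w$, the points $p\notin S$ with this property form a set of volume at most $M_1\mu\|w\|$, where $M_1$ is a constant. Since $\int_K\|w\|e^{-c'w}dw<\infty$, Fubini's theorem shows that this contribution is $O(\mu)$.

As $\int_Sp\,dp=0_n$, the contribution of $S$ equals $\int_Sp\,(\psi_p(\mu)-\psi_0(\mu))\,dp$. It therefore suffices to prove that
$$\int_S\int_0^\infty|\psi_p(\mu)-\psi_0(\mu)|\,\frac{d\mu}{\mu}\,dp<\infty.\tag{15}$$

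For $p\in\operatorname{ri}S$, let $\lambda(p)\in\,]0,1]$ be the largest $\lambda\le1$ with $p\in(1-\lambda)S$. Fix $\beta\in\,]0,1[$ with $-\beta S\subset(1-\beta)S$. Taking convex combinations with points of $S$ gives
$$\lambda(p)\,C(0_n)\subset C(p),\qquad\beta\,C(p)\subset C(0_n).$$
Consequently, both $\psi_p(\mu)$ and $\psi_0(\mu)$ lie between $\psi_0(\mu/\lambda(p))$ and $\psi_0(\beta\mu)$.

For $0<a<b$ and $0<\varepsilon<R$ we have, as in Frullani's integral,
$$\int_\varepsilon^R\big(\psi_0(a\mu)-\psi_0(b\mu)\big)\frac{d\mu}{\mu}
=\int_{a\varepsilon}^{b\varepsilon}\psi_0(t)\frac{dt}{t}-\int_{aR}^{bR}\psi_0(t)\frac{dt}{t}\le M\log\frac ba .$$
So the inner integral in (15) is at most $M\log\frac1{\beta\lambda(p)}$. Finally,
$$\int_S\log\frac1{\lambda(p)}\,dp=k\operatorname{vol}_k(S)\int_0^1t^{k-1}\log\frac1{1-t}\,dt<\infty,$$
which proves (15).

(ii) Given a probability measure $\pi$ on $]0,1]$, define
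$$g(x_1,x_3):=\int\min\{tx_1,x_3\}\,d\pi(t),\qquad
C:=\{x\in\mathbb R^3\mid x_1,x_3\in[0,1],\ 0\le x_2\le g(x_1,x_3)\},$$
and take $c=e_3$. The function $g$ is continuous and concave, it is positive when $x_1,x_3>0$, and $g\le x_3$. Hence $C$ is a convex body, $S=[0,1]e_1$, and $d(x,S)=x_3$ on $C$. By Theorem 4, $x^0=e_1/2$.

We have $\int_Ce^{-x_3/\mu}dx\le\int_0^\infty x_3e^{-x_3/\mu}dx_3=\mu^2$, and
$$\int_C\big(x_1-\tfrac12\big)e^{-x_3/\mu}dx=\int\!\!\int_0^1J(t,x_3)\,e^{-x_3/\mu}\,dx_3\,d\pi(t),$$
where
$$J(t,x_3):=\int_0^1\big(x_1-\tfrac12\big)\min\{tx_1,x_3\}\,dx_1.$$
Here $J\ge0$, because the minimum is nondecreasing in $x_1$, and $J(t,x_3)=t/12$ when $x_3\ge t$. Restricting the integration to $t\in[\mu,2\mu]$ and $x_3\in[2\mu,3\mu]$, we obtain
$$x_1(\mu)-\frac12\ge\frac{\pi([\mu,2\mu])}{12e^3}\quad\text{for }0<\mu\le\frac13.\tag{16}$$

Choose $t_0\in\,]0,1]$ so that $A:=\int_0^{t_0}\omega(t)\,dt/t\le(\log2)/(12e^3)$, and let $\pi$ have density $\omega(t)/(At)$ on $]0,t_0]$. For $\mu\le t_0/3$ we have $\pi([\mu,2\mu])\ge\omega(\mu)(\log2)/A$. Together with (16), this completes the proof. ∎

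**Example 1.** By Theorem 6, a problem with calmness modulus $1$ at every optimal point may satisfy $\|x(\mu)-x^0\|_\infty\ge1/\log^2(1/\mu)$ for all small $\mu$, while $d(x(\mu),S)/\mu\to2$. The lower bound $1/\log(1/\mu)$ is impossible for such a problem.

Along a sequence of parameters there is no restriction at all. Take $\pi$ with mass $2^{-j}$ at $t_j$, $j\ge1$, where $\frac13\ge t_j\downarrow0$ as fast as we please. Then (16) gives $\|x(t_j)-x^0\|_\infty\ge2^{-j}/(12e^3)$.

## 5 Conclusions

The two main results of [6] behave differently beyond the polyhedral setting. The formula for the calmness modulus cannot be extended, even for Slater systems, to any further abstract constraint of dimension at least three. We proved this for the Euclidean norm, and it also rules out the directional version suggested in [6].

The estimate of the distance from the central path to the optimal set does extend, to every calm linear problem over a convex body and every centering rule. When the optimal set is not a singleton, calmness is exactly the condition under which these paths converge on all smaller bodies with the same optimal set. The classical linear bound on the distance to the limit point does not extend. For the entropic path, under calmness at every optimal point, it is replaced by a sharp Dini condition. We have not determined whether the same condition describes the path of the universal barrier.
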